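\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bool}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SharpP}{\#\mathsf{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\SuccVal}{\textup{\textsc{SuccinctValue}}}
\newcommand{\SliceVal}{\textup{\textsc{SliceValue}}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\acc}{\mathtt{acc}}
\newcommand{\rej}{\mathtt{rej}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks

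\title{\bf Guessing Probability for Product States\\ at Exponential Precision is\\
$\PSPACE$-Complete for Two States\\ and $\EXP$-Complete for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the complexity of computing, to exponentially small error, the optimal probability of identifying one of $k$ given product states of qubits.
For $k=2$ this amounts to computing the trace distance, which was known to be $\SharpP$-hard; we prove that it is $\PSPACE$-complete.
For every fixed $k\geq3$ we prove that the problem is $\EXP$-complete, so it unconditionally has no deterministic polynomial-time algorithm.
Both results also hold for $n$ identical copies of states whose dimension is part of the input.
For product distributions, the same quantity is a normalized $\SharpP$ function for every $k$.
\end{abstract}

\section{Introduction}

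Suppose that one of the density matrices $\rho_1,\dots,\rho_k$ is chosen uniformly at random and a system is prepared in that state.
The \emph{guessing probability} is the best chance of identifying the choice by a measurement:
\[
\pg(\rho_1,\dots,\rho_k)
=\frac1k\max\Big\{\sum_{j}\tr(\rho_jE_j)\;\Big|\;E_j\succeq0,\ \sum_jE_j=I\Big\}.
\]
For two states it equals $\frac12(1+\dtr(\rho_1,\rho_2))$, where $\dtr(\rho_1,\rho_2)=\frac12\|\rho_1-\rho_2\|_1$ is the \emph{trace distance}.
On diagonal matrices the trace distance is the total variation (TV) distance.

A \emph{product state} of $n$ qubits has the form $\rho_j=\bigotimes_{i=1}^n\rho_{j,i}$, and is specified by its $n$ factors of size $2\times2$.
When the factors are diagonal, it is a product distribution.
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM24} proved that the TV distance between product distributions is $\SharpP$-complete, even though the Hellinger distance and the Kullback--Leibler divergence can be read off the marginals.
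Product states inherit this lower bound, and to our knowledge no stronger one has been published~\cite{HMNW26}.
They carry no entanglement, and their fidelity and relative entropy can again be read off the factors.
So one might expect counting to be the only obstacle here as well.
We therefore ask:
\begin{quote}
\it
Does independence put any limit on the complexity of quantum distinguishability?
\end{quote}
At exponential precision, which for product distributions is the same as exact computation, the answer is no.
For each fixed $k$, we reduce the discrimination problem for $k$ arbitrary real matrices described by circuits to the problem for $k$ product states of qubits.
We deduce that the trace distance between product states is $\PSPACE$-complete at this precision, and that the guessing probability of three product states is $\EXP$-complete.
\begin{center}
\begin{tabular}{l|cc}
computing $\pg$ to $b$ bits, $b$ in unary & $k=2$ & fixed $k\geq3$\\
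\hline
product distributions & $\SharpP$-complete~\cite{BGM24} & $\SharpP$-complete\\
product states of qubits & $\PSPACE$-complete & $\EXP$-complete\\
$n$ copies, dimension part of the input & $\PSPACE$-complete & $\EXP$-complete
\end{tabular}
\end{center}
The last two rows are our results.
In the first row a third hypothesis changes nothing, because $k\cdot\pg=\sum_x\max_jP_j(x)$ is still an exponential sum of easily computed terms.
The precision matters for our proofs: we make no claim about inverse-polynomial error.

Our starting point is the device of~\cite{BGM24}, where a difference of nearby TV distances isolates the set $S$ of outcomes on which two hypotheses are tied, and reveals $|S|$.
For noncommuting factors, such a difference instead reveals information about the \emph{inverse} of the $S\times S$ submatrix of a tensor product.
We show that this inverse can simulate any succinctly described matrix.
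For three hypotheses we also show that a measurement with three outcomes can simulate a semidefinite program with exponentially many constraints.

\paragraph{Notation:}

We write $[n]=\{1,\dots,n\}$, $e_a$ for a standard basis vector, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace norm.
The principal submatrix of $G$ on a set $S$ is $G_S$.
A real function on an index set is identified with the corresponding diagonal matrix.
Input matrices have rational real and imaginary parts, written in binary.

To \emph{compute} a real number means to output a multiple of $2^{-b}$ within $2^{-b}$ of it, where $b$ is given in unary.
Such a task is $\PSPACE$-complete ($\EXP$-complete) if it can be done in polynomial space (exponential time), and every language in the class can be decided in polynomial time with any oracle for the task.
All reductions are deterministic and run in polynomial time.

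\section{The Hardness of Computing Guessing Probability}

\begin{theorem}
\label{thm:main}
Fix $k\geq2$, and consider computing $\pg$ for either of the following kinds of input:
\begin{itemize}
\item[\textup{(A)}] $k$ product states of $n$ qubits, given by their factors;
\item[\textup{(B)}] the states $\rho_1^{\otimes n},\dots,\rho_k^{\otimes n}$, given by $n$ in unary and the matrices $\rho_j$, whose dimension is part of the input.
\end{itemize}
Both problems are $\PSPACE$-complete if $k=2$ and $\EXP$-complete if $k\geq3$, even for real matrices.
Consequently, for $k\geq3$ there is a $c>0$ such that neither has a deterministic algorithm running in time $2^{O(N^c)}$ on inputs of length $N$.
\end{theorem}

We work with a more general quantity.
For Hermitian matrices $H_1,\dots,H_k$ of the same size, let
\begin{equation}
\label{eq:val}
\val(H_j):=\max\Big\{\sum_j\tr(H_jE_j)\;\Big|\;E_j\succeq0,\ \sum_jE_j=I\Big\}
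=\min\big\{\tr Y\mid Y\succeq H_j\text{ for all }j\big\}.
\end{equation}
Here $(H_j)$ stands for the whole tuple.
The equality is semidefinite duality, and both optima are attained~\cite[Section~3.1]{Wat18}.
Thus $\pg(\rho_1,\dots,\rho_k)=\val(\rho_j)/k$.

Call an integer matrix $H$ \emph{succinct} if it is presented by a Boolean circuit $f$, which outputs an integer in binary, such that
\[
H_{uv}=\sum_{w\in\bool^{m'}}f(u,v,w)\qquad\text{for }u,v\in\bool^m.
\]
Matrices of other sizes are padded with zeros.
A complex matrix is succinct if its real and imaginary parts are.
Sums, products, adjoints, and block matrices formed from a constant number of succinct matrices are succinct, and an upper bound on $\|H\|$ with polynomially many bits can be read off the circuit.
Let $\SuccVal_k$ be the problem of computing $\val(H_j)$ for $k$ succinct real symmetric matrices.

\begin{theorem}
\label{thm:transfer}
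For every fixed $k\geq2$, $\SuccVal_k$ reduces, with six nonadaptive queries on real states, to each of the two problems in Theorem~\ref{thm:main}.
\end{theorem}

We will use three properties of $\val$.
\begin{itemize}
\item[(V1)] $|\val(H_j)-\val(H_j')|\leq\sum_j\|H_j-H_j'\|_1$.
\item[(V2)] $\val(cH_j+B)=c\val(H_j)+\tr B$ for $c\geq0$ and Hermitian $B$.
Also, $\val$ is additive over direct sums and unchanged by entrywise conjugation.
\item[(V3)] For any matrix $W$, $\val(W^\dagger C_jW)=\max\{\sum_j\tr(C_jM_j)\mid M_j\succeq0,\ \sum_jM_j=WW^\dagger\}$.
\end{itemize}
The first two follow directly from~\eqref{eq:val}.
For (V3), a measurement $(E_j)$ gives $M_j=WE_jW^\dagger$.
Conversely, given $(M_j)$, take $E_j=W^+M_j(W^+)^\dagger$, where $W^+$ is the pseudoinverse, and add $I-W^+W$ to $E_1$.
In particular, if $V$ is an isometry and $\Pi=VV^\dagger$, then $\val(VH_jV^\dagger)=\val(H_j)$ and $\val(V^\dagger B_jV)=\val(\Pi B_j\Pi)$.

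We also need a quantitative form of Finsler's lemma.

\begin{lemma}
\label{lem:penalty}
Let $\eps>0$, let $F$ be Hermitian with $\|F\|\leq\beta$, and let $R\succeq0$ have all its nonzero eigenvalues at least $\beta+\beta^2/\eps$.
If $\xi^\dagger F\xi\geq0$ for all $\xi\in\ker R$, then $F+\eps I+R\succeq0$.
\end{lemma}

\begin{proof}
At a vector $\xi+\zeta$ with $\xi\in\ker R$ and $\zeta\perp\ker R$, the quadratic form is at least
$\eps\|\xi\|^2-2\beta\|\xi\|\|\zeta\|+(\beta^2/\eps)\|\zeta\|^2\geq0$.
\end{proof}

Our first intermediate problem is $\SuccVal_k$ itself.

\begin{lemma}
\label{lem:succinct}
$\SuccVal_2$ is $\PSPACE$-hard, and $\SuccVal_k$ is $\EXP$-hard for every $k\geq3$.
\end{lemma}

\begin{proof}
The two statements need different constructions.

\paragraph{Two matrices:}

Fix a deterministic polynomial-space machine and an input.
Choose a polynomially bounded $\ell$ such that the machine halts in fewer than $2^\ell$ steps, and let halting configurations be their own successors.
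Form a graph on the pairs $(c,t)$, where $c$ is a configuration and $0\leq t<2^\ell$, together with two vertices $\acc$ and $\rej$.
For $t<2^\ell-1$, join $(c,t)$ to $(c',t+1)$, where $c'$ is the successor of $c$.
Join $(c,2^\ell-1)$ to $\acc$ if $c$ is accepting, and to $\rej$ otherwise.
This gives two trees.
Now join $(c_0,0)$ to $\rej$, where $c_0$ is the initial configuration.
The graph has one component if the machine accepts, and two otherwise.

Let $N$ be the number of vertices.
The signed incidence matrix is succinct, hence so is the Laplacian $\mathcal L$.
The nonzero eigenvalues of $\mathcal L$ are at least $N^{-2}$.
Indeed, a unit vector orthogonal to $\ker\mathcal L$ has two entries in one component that differ by at least $N^{-1/2}$, and we may apply Cauchy--Schwarz along a path between them.
Therefore $\val(I-N^2\mathcal L,0)$, which is the sum of the positive eigenvalues of $I-N^2\mathcal L$, is the number of components.

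\paragraph{Three matrices:}

Repeating a matrix does not change $\val$, so it suffices to treat $k=3$.
Fix a language in $\EXP$ and an input $x$.
The usual linear program for circuit evaluation can double its error at every level, and so would require exponentially many bits of precision.
We avoid this by encoding the computation with low-degree polynomials, as in~\cite{FK97}.

\begin{claim}
\label{clm:lp}
In polynomial time one can construct a succinct integer matrix $A$ with $N$ columns, a column index $o$, and a rational $\theta\in(0,1)$ with the following properties.
If $x$ is in the language, then $Ap=0$ for some $p\in\bool^N$ with $p_o=1$.
Otherwise, $\|Ap\|_\infty>\theta$ for every $p\in[0,1]^N$ with $p_o=1$.
\end{claim}

\begin{proof}
Simulate a one-tape machine by a cellular automaton with a fixed alphabet $\Sigma$ and rule $\Phi\colon\Sigma^3\to\Sigma$.
For a suitable polynomially bounded $\ell$, the tape is a cycle of $2^\ell$ cells, only polynomially many known cells are initially nonblank, and after $2^\ell$ steps cell $0$ holds a symbol $\acc$ exactly when $x$ is in the language.
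Put
\[
T:=(\ell+1)2^\ell,\qquad d:=6|\Sigma|\ell^2,\qquad\theta:=1/(8T).
\]
Let $\F$ be a field of characteristic two with $8dT\leq|\F|<16dT$; it can be constructed deterministically in polynomial time~\cite{Sho90}.
Embed $\Sigma$ in $\F$ with the blank as $0$, and interpolate $\Phi$ by a polynomial of total degree at most $3|\Sigma|$.
Index the cells by $\bool^\ell$, least significant bit first.
The two neighbors of a cell $z$ are given by the polynomial maps $\alpha_+(z)_i=z_i+\prod_{j<i}z_j$ and $\alpha_-(z)_i=z_i+\prod_{j<i}(1+z_j)$.

Let $f_0\colon\F^\ell\to\F$ be the multilinear extension of the initial tape.
It can be evaluated in polynomial time.
Define $f_1,\dots,f_T$ in $2^\ell$ rounds of $\ell+1$ steps.
The first step of each round is
\[
f_t(z):=\Phi\big(f_{t-1}(\alpha_-(z)),f_{t-1}(z),f_{t-1}(\alpha_+(z))\big),
\]
and the other steps are, for $i=1,\dots,\ell$,
\[
f_t(z):=(1+z_i)f_{t-1}(z|_{z_i=0})+z_if_{t-1}(z|_{z_i=1}).
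\]
Each round ends with the multilinear extension of the next tape.
Steps of the second kind do not increase the total degree, so every $f_t$ has total degree at most $d/2$.
Moreover, $f_T(0)=\acc$ if and only if $x$ is in the language.

Each value $f_t(z)$ is determined by at most three values of $f_{t-1}$.
Fix distinct $s_1,s_2,s_3\in\F$ and pass a curve $\gamma_{t,z}\colon\F\to\F^\ell$ of degree at most two through the relevant points at $s_1,s_2,s_3$.
Then $\pi_{t,z}:=f_{t-1}\circ\gamma_{t,z}$ has degree at most $d$, and $f_t(z)=\varphi_{t,z}(\pi_{t,z})$, where $\varphi_{t,z}(\pi)$ applies the rule of step $t$ to $\pi(s_1),\pi(s_2),\pi(s_3)$.

Besides $p_o$, introduce variables $p(t,z,v)$ for $0\leq t\leq T$ and $p'(t,z,\pi)$ for $1\leq t\leq T$.
Here $z\in\F^\ell$, $v\in\F$, and $\pi$ ranges over the univariate polynomials of degree at most $d$.
The rows of $A$ are the following equations, for all $t\geq1$, all $z$, and all $s,v\in\F$:
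\begin{align}
\textstyle\sum_\pi p'(t,z,\pi)&=p_o,\label{eq:lp1}\\
\textstyle\sum_{\pi:\,\pi(s)=v}p'(t,z,\pi)&=p(t-1,\gamma_{t,z}(s),v),\label{eq:lp2}\\
\textstyle\sum_{\pi:\,\varphi_{t,z}(\pi)=v}p'(t,z,\pi)&=p(t,z,v),\label{eq:lp3}\\
p(0,z,f_0(z))&=p_o,\label{eq:lp4}\\
p(T,0,v)&=0\qquad\text{if }v\neq\acc.\label{eq:lp5}
\end{align}
Variables and equations have names of polynomial length, and each coefficient is computable in polynomial time, so $A$ is succinct.
If $x$ is in the language, the indicators of $v=f_t(z)$ and of $\pi=\pi_{t,z}$ form a solution with $p_o=1$.

Conversely, suppose that the variables lie in $[0,1]$, that $p_o=1$, and that every equation holds to within $\theta$.
Let $\eta_t:=\max_z\big(1-p(t,z,f_t(z))\big)$.
By~\eqref{eq:lp4}, $\eta_0\leq\theta$.
Fix $t\geq1$ and $z$, and average~\eqref{eq:lp2} over $s\in\F$ with $v=\pi_{t,z}(s)$.
A polynomial $\pi\neq\pi_{t,z}$ is counted for at most $d$ values of $s$, and these polynomials have total weight at most $2$ by~\eqref{eq:lp1}.
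Hence
\[
p'(t,z,\pi_{t,z})+2d/|\F|\geq1-\eta_{t-1}-\theta.
\]
By~\eqref{eq:lp3}, $p(t,z,f_t(z))\geq p'(t,z,\pi_{t,z})-\theta$.
Since $d/|\F|\leq\theta$, we get $\eta_t\leq\eta_{t-1}+4\theta$, and so $\eta_T\leq5/8$.
Thus $p(T,0,f_T(0))\geq3/8>\theta$, and~\eqref{eq:lp5} forces $f_T(0)=\acc$.
\end{proof}

For a real symmetric $N\times N$ matrix $C$, define
\[
\sdp(C):=\max\{\tr(CZ)\mid Z\succeq0,\ Z_{aa}\leq1\text{ for all }a\}
=\min\{\tr y\mid y\text{ diagonal},\ y\succeq0,\ y\succeq C\}.
\]
Both programs range over real matrices and are strictly feasible, so the optima are equal and attained.

\begin{claim}
\label{clm:sdp}
Computing $\sdp(C)$ for succinct $C$ is $\EXP$-hard.
\end{claim}

\begin{proof}
Take $A,o,\theta$ from Claim~\ref{clm:lp}, and let $\mathbf 1$ be the all-ones vector.
Put $A':=A(I+\mathbf 1e_o^\top)$ and $C:=e_oe_o^\top-A'^\top A'$, and let $\alpha\geq\max(1,\|A'\|)$ be an integer with polynomially many bits.
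If $x$ is in the language, then $\xi=2p-\mathbf 1$ has $\xi_o=1$ and $A'\xi=2Ap=0$, so $Z=\xi\xi^\top$ shows that $\sdp(C)\geq1$.

Otherwise, let $Z$ be feasible and put $\xi:=Ze_o$.
By Cauchy--Schwarz, $\xi\in[-1,1]^N$ and $Z\succeq\xi\xi^\top$, so $\tr(CZ)\leq\xi_o-\|A'\xi\|^2$.
Let $\xi':=\xi+(1-\xi_o)e_o$ and $p:=(\xi'+\mathbf 1)/2$.
Then $p\in[0,1]^N$, $p_o=1$, and $A'\xi'=2Ap$.
It follows that $\|A'\xi\|+\alpha(1-\xi_o)>2\theta$.
One of the two terms exceeds $\theta$, and in either case $\tr(CZ)\leq1-\theta^2/\alpha$.
\end{proof}

It remains to impose the $N$ constraints $Z_{aa}\leq1$ using only three outcomes.
The idea is that, for a diagonal unitary $U$ with distinct entries, the matrices $UXU^\dagger-X$ are exactly those with zero diagonal.
We arrange the three outcomes in a cycle that is twisted by $U$.

\begin{claim}
\label{clm:three}
Let $C$ be a succinct real symmetric $N\times N$ matrix, and let $\beta\geq\max(1,\|C\|)$ and $1/\eps\geq4$ be integers given in binary.
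In polynomial time one can construct succinct Hermitian $H_1,H_2,H_3$ with $|\val(H_j)-\sdp(C)|\leq4\eps\beta N$.
\end{claim}

\begin{proof}
Let $P:=\diag(a+\mathrm i)_{a\in[N]}$ and $U:=P\bar P^{-1}$.
Then $U$ is unitary, and for $a\neq a'$ its diagonal entries satisfy
\begin{equation}
\label{eq:sep}
|U_a\bar U_{a'}-1|=|U_a-U_{a'}|=\frac{2|a-a'|}{\sqrt{(a^2+1)(a'^2+1)}}\geq\frac1{N^2}.
\end{equation}
Using blocks of size $N\times N$, define
\[
W_0:=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad
W_1:=\begin{pmatrix}I\\I\\0\end{pmatrix},\quad
W_2:=\begin{pmatrix}0\\I\\I\end{pmatrix},\quad
W_3:=\begin{pmatrix}P\\0\\\bar P\end{pmatrix},\quad
\Delta:=\begin{pmatrix}I&-I&0\end{pmatrix}.
\]
Let $Q_1,Q_2,Q_3$ project onto the third, first, and second block, respectively, so that $Q_jW_j=0$.
Put
\[
\Gamma:=4N^3/\eps,\qquad
W:=\begin{pmatrix}W_0&\Gamma W_1&\Gamma W_2&\Gamma W_3\end{pmatrix},\qquad
\Lambda:=30\beta^2N^2\tr(WW^\dagger)/\eps.
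\]
The integer $\tr(WW^\dagger)$ has a closed form.
We output the succinct matrices $H_j:=W^\dagger C_jW$, where
\[
C_1:=\Delta^\dagger C\Delta-\Lambda Q_1,\qquad C_2:=-\Lambda Q_2,\qquad C_3:=-\Lambda Q_3.
\]
We estimate $\val(H_j)$ through (V3), using $0\leq\sdp(C)\leq\beta N$.

\emph{Upper bound.}
Let $y$ be an optimal diagonal matrix for $\sdp(C)$, and put
\[
Y:=\begin{pmatrix}y&-y&-yU\\-y&y&-y\\-yU^\dagger&-y&y\end{pmatrix}.
\]
Note that $y$ commutes with $U$.
At a vector $(\xi_1,\xi_2,\xi_3)\in\ker Q_j$, the quadratic form of $Y$ is therefore $\zeta^\dagger y\zeta$, where $\zeta$ is $\xi_1-\xi_2$, $\xi_2-\xi_3$, or $\xi_1-U\xi_3$ for $j=1,2,3$, respectively.
This has two consequences.
First, $W_j^\dagger YW_j=0$ for $j=1,2,3$, so $\tr(YWW^\dagger)=\tr y$.
Second, the form of $Y-\Delta^\dagger C\Delta$ is nonnegative on $\ker Q_1$, and that of $Y$ is nonnegative on $\ker Q_2$ and on $\ker Q_3$.
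Both matrices have norm at most $5\beta N$.
Lemma~\ref{lem:penalty} now gives $Y+\eps I/\tr(WW^\dagger)\succeq C_j$ for all $j$.
By (V3), $\val(H_j)\leq\tr y+\eps=\sdp(C)+\eps$.

\emph{Lower bound.}
Let $Z$ be optimal for $\sdp(C)$, and let $Z^{\mathrm d}$ be its diagonal part.
Let $X$ be the Hermitian matrix with zero diagonal and off-diagonal entries $X_{aa'}:=(1-3\eps)Z_{aa'}/(U_a\bar U_{a'}-1)$.
Then $UXU^\dagger-X=(1-3\eps)(Z-Z^{\mathrm d})$, and $\|X\|\leq N^3$ by~\eqref{eq:sep}.
Put
\begin{gather*}
X_1:=UXU^\dagger-\eps I,\qquad X_2:=X+\eps I+(1-3\eps)(I-Z^{\mathrm d}),\\
F_1:=\diag(I+X_1,-X_2,0),\qquad F_2:=\diag(0,X_2,-X),\qquad F_3:=\diag(-X_1,0,X),
\end{gather*}
and $M_j:=\Gamma^2W_jW_j^\dagger+F_j$.
Then $\sum_jM_j=WW^\dagger$ and $Q_jM_j=0$.

We check that $M_j\succeq0$ by working inside $\ker Q_j$.
There the kernel of $W_jW_j^\dagger$ consists of the vectors $(\xi,-\xi,0)$, $(0,\xi,-\xi)$, or $(\xi,0,-U^\dagger\xi)$ for $j=1,2,3$, respectively.
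As a function of $\xi$, the form of $F_j$ at these vectors has the matrix
\[
I+X_1-X_2=(1-3\eps)Z+\eps I,\qquad X_2-X\succeq\eps I,\qquad\text{or}\qquad UXU^\dagger-X_1=\eps I.
\]
So the form of $F_j-\frac\eps2I$ is nonnegative on that kernel.
This matrix has norm at most $3N^3$, while the nonzero eigenvalues of $\Gamma^2W_jW_j^\dagger$ are at least $2\Gamma^2\geq3N^3+18N^6/\eps$.
Lemma~\ref{lem:penalty}, with $\eps/2$ in place of $\eps$, gives $M_j\succeq0$.
Finally $\Delta W_1=0$, so
\[
\val(H_j)\geq\sum_j\tr(C_jM_j)=\tr(C\Delta F_1\Delta^\dagger)=\tr\big(C((1-3\eps)Z+\eps I)\big)\geq\sdp(C)-4\eps\beta N.\qedhere
\]
\end{proof}

To obtain real matrices, replace each $H_j$ by
$\left(\begin{smallmatrix}\operatorname{Re}H_j&-\operatorname{Im}H_j\\\operatorname{Im}H_j&\operatorname{Re}H_j\end{smallmatrix}\right)$.
A single unitary conjugates these to the matrices $H_j\oplus\bar H_j$, so the replacement exactly doubles $\val$.
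Claims~\ref{clm:sdp} and~\ref{clm:three} now give the $\EXP$-hardness of $\SuccVal_3$.
\end{proof}

Our second intermediate problem, $\SliceVal_k$, plays the part that counting ties plays in~\cite{BGM24}.
An instance consists of rationals $g_1,\dots,g_n\in(0,1)$ for which $h_i:=\sqrt{1-g_i^2}$ is rational, and affine functions $L,D_1,\dots,D_k$ on $\bool^n$ with integer coefficients.
We require that $D_2=-D_1$ and that $S:=\{x\mid L(x)=0\}$ is nonempty.
The task is to compute
\begin{equation}
\label{eq:slice}
\val\big(G_S^{-1/2}D_jG_S^{-1/2}\big),\qquad\text{where}\quad
G:=\bigotimes_{i=1}^n\begin{pmatrix}1&g_i\\g_i&1\end{pmatrix}
\end{equation}
and $D_j$ is restricted to $S$.

\begin{lemma}
\label{lem:slice}
The instances of $\SuccVal_k$ with $H_2=-H_1$ reduce to $\SliceVal_k$ with one query.
\end{lemma}

\begin{proof}
Let $f_j(u,v,w)$ present $H_j$.
We may assume that the lengths $m,m'$ are the same for all $j$ and that $f_2=-f_1$.
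Let $\phi$ be an upper bound on all $|f_j|$ with polynomially many bits, and put $r:=2m+m'+1$.

Call a string in $\{0,1,*\}^r$ a \emph{vertex} if it has no star and an \emph{edge} if it has exactly one.
The endpoints of an edge are obtained by filling in the star.
Give the vertex $(u,v,w,0)$ the \emph{label} $u$, and give $(u,v,w,1)$ the label $v$.
An edge is \emph{internal} if its endpoints have the same label.
The $2^{r-m}$ vertices with label $u$ form two subcubes joined by the edges $(u,u,w,*)$, so they are connected by internal edges.
Let $\Omega$ consist of all strings in $\{0,1,*\}^r$ other than the internal edges.
For binary $u,v,w$ put
\[
d_j(u,v,w,0)=d_j(u,v,w,1):=f_j(u,v,w),\qquad d_j(u,v,w,*):=-f_j(u,v,w),
\]
and let $d_j$ vanish on all other strings.

\paragraph{The instance:}

Encode a string $z$ by $2r$ \emph{data bits}, using $0\mapsto10$, $1\mapsto01$, and $*\mapsto00$.
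Build a circuit of NAND gates that tests whether the data bits encode some $z\in\Omega$, and that computes the binary digits of the positive and negative parts of each $d_j(z)$.
For a gate with inputs $a,a'$, introduce an output bit $y$, an extra bit $y'$, and the equation
\[
a+a'+2y-y'-2=0.
\]
For each $a,a'\in\bool$ it has exactly one Boolean solution, and in that solution $y=\mathrm{NAND}(a,a')$.
Add the equation $y_{\mathrm{test}}-1=0$ for the output of the test.
Let $n$ be the total number of bits, and let $L$ be the sum over $i$ of $4^i$ times the left side of the $i$th equation.
Each left side has absolute value at most $3$, so $L$ vanishes only if all of them do.
The data bits therefore identify $S$ with $\Omega$.
Under this identification $d_j$ is the restriction of an affine function $D_j$ of the output bits, and we take $D_2=-D_1$.

Set $g_i:=g$ for the data bits and $g_i:=g'$ for the others, and let $h:=\sqrt{1-g^2}$.
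Both $g$ and $g'$ will be of the form $(1-t^2)/(1+t^2)$ with $t$ a negative power of two.
The corresponding square root is then the rational number $2t/(1+t^2)$.
Let $M$ be the $\Omega\times\Omega$ matrix obtained from $G_S$ by replacing $g'$ with $1$.

\begin{claim}
\label{clm:hide}
With $\mu:=(1-g)^{2r}$, we have $M\succeq\mu I$ and
\[
\big|\val(G_S^{-1/2}d_jG_S^{-1/2})-\val(M^{-1/2}d_jM^{-1/2})\big|\leq2k\,3^r\phi\,\mu^{-3/2}\sqrt{3^rn(1-g')}.
\]
\end{claim}

\begin{proof}
The matrix $M$ is a principal submatrix of $\left(\begin{smallmatrix}1&g\\g&1\end{smallmatrix}\right)^{\otimes2r}$, so $M\succeq\mu I$.
The matrix $G_S$ is the entrywise product of $M$ and a positive semidefinite matrix with unit diagonal, so $G_S\succeq\mu I$ by the Schur product theorem.
Corresponding entries of $G_S$ and $M$ differ by at most $n(1-g')$.
Hence $\|G_S^{-1}-M^{-1}\|\leq\mu^{-2}3^rn(1-g')$.
Now apply the inequality $\|A^{1/2}-B^{1/2}\|\leq\|A-B\|^{1/2}$, valid for $A,B\succeq0$, and then (V1) in dimension at most $3^r$.
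\end{proof}

\begin{claim}
\label{clm:simulate}
We have $\big|h^{2r}\val(M^{-1/2}d_jM^{-1/2})-2^{m-r+1}\val(H_j)\big|\leq17k\,12^r\phi\,h$.
\end{claim}

\begin{proof}
With rows and columns ordered $0,1,*$, each pair of data bits contributes to $M$ the factor
\[
\begin{pmatrix}1&g^2&g\\g^2&1&g\\g&g&1\end{pmatrix}=h^2F_1^\top F_1,\qquad\text{where}\quad
F_1:=\begin{pmatrix}1&0&0\\0&1&0\\g/h&g/h&1/h\end{pmatrix},\quad
F_1^{-1}=\begin{pmatrix}1&0&0\\0&1&0\\-g&-g&h\end{pmatrix}.
\]
Let $F:=F_1^{\otimes r}$, and let $J$ be the inclusion of $\mathbb R^\Omega$ into $\mathbb R^{\{0,1,*\}^r}$.
Then $M=h^{2r}J^\top F^\top FJ$, so $V:=h^rFJM^{-1/2}$ is an isometry.
Write $\omega_z^\top$ for row $z$ of $F^{-1}$.
The range of $V$ is
\[
K=\{\xi\mid\omega_z^\top\xi=0\text{ for every internal edge }z\}.
\]
Let $\Pi$ be the orthogonal projection onto $K$, and put $B_j:=F^{-\top}d_jF^{-1}=\sum_zd_j(z)\omega_z\omega_z^\top$.
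Since $V^\top B_jV=h^{2r}M^{-1/2}d_jM^{-1/2}$, property (V3) gives
\begin{equation}
\label{eq:compress}
h^{2r}\val(M^{-1/2}d_jM^{-1/2})=\val\Big(\sum_zd_j(z)(\Pi\omega_z)(\Pi\omega_z)^\top\Big).
\end{equation}

Only vertices and edges contribute to this sum.
For a vertex $z$ put $\bar\omega_z:=\omega_z=e_z$.
For an edge $z$ with endpoints $a,a'$ put $\bar\omega_z:=-(e_a+e_{a'})$, so that $\omega_z=g\bar\omega_z+he_z$.
In both cases $\omega_z$ and $\bar\omega_z$ have norm at most $\sqrt2$, and $\|\omega_z-\bar\omega_z\|\leq3h$ because $1-g\leq h$.
Define an isometry $\Theta$ on $\mathbb R^{\bool^m}$ by
\[
\Theta e_u:=2^{(m-r)/2}\sum_{\text{vertices $a$ with label $u$}}(-1)^{|a|}e_a,
\]
where $|a|$ is the Hamming weight.
The endpoints of an edge have opposite parities, so the range of $\Theta$ lies in $K$.

Fix a vertex or edge $z$, and let $\psi:=\bar\omega_z-\Theta\Theta^\top\bar\omega_z$.
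This vector is supported on vertices and has norm at most $\sqrt2$, and the numbers $(-1)^{|a|}\psi_a$ sum to zero over the vertices of each label.
For each label, route these numbers as a flow along a spanning tree of internal edges.
This writes $\psi=\sum_{z'}\alpha_{z'}\bar\omega_{z'}$ as a combination of fewer than $2^r$ internal edges, with $|\alpha_{z'}|\leq\sum_a|\psi_a|\leq2^r$.
Since $\Pi\omega_{z'}=0$ for internal $z'$, we get $\|\Pi\psi\|\leq3\cdot4^rh$.
As $\Pi\Theta=\Theta$, it follows that
\[
\|\Pi\omega_z-\Theta\Theta^\top\bar\omega_z\|\leq\|\omega_z-\bar\omega_z\|+\|\Pi\psi\|\leq6\cdot4^rh.
\]
The outer products of these two vectors with themselves thus differ by at most $17\cdot4^rh$ in trace norm.
By (V1) and (V3), the right side of~\eqref{eq:compress} is within $17k\,12^r\phi\,h$ of
\[
\val\Big(\sum_zd_j(z)(\Theta^\top\bar\omega_z)(\Theta^\top\bar\omega_z)^\top\Big).
\]
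For $z=(u,v,w,0)$, $(u,v,w,1)$, and $(u,v,w,*)$, the vector $\Theta^\top\bar\omega_z$ is $\pm2^{(m-r)/2}$ times $e_u$, $e_v$, and $e_u-e_v$, respectively.
So the matrix in the last display equals
\[
2^{m-r}\sum_{u,v,w}f_j(u,v,w)\big(e_ue_v^\top+e_ve_u^\top\big)=2^{m-r+1}H_j.\qedhere
\]
\end{proof}

To compute $\val(H_j)$ to $b$ bits, first choose $h$ so that the bound in Claim~\ref{clm:simulate} is at most $2^{-r-b-3}$.
Then choose $g'$ and the precision of the query so that the bound in Claim~\ref{clm:hide} and the error of the oracle are also at most $2^{-r-b-3}$.
All these choices have polynomially many bits.
Multiply the answer by $h^{2r}2^{r-m-1}$ and round.
\end{proof}

We can now pass from slices to states.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $B:=H_1+H_2$, and let $c\geq\|B\|$ be an integer.
By (V2) and~\eqref{eq:val},
\[
2\val(H_j)=\val(2H_j-B)+\tr B,\qquad
\tr B=\val(B+cI,-B-cI,0,\dots,0)-c\,2^m.
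\]
In both tuples on the right sides, the second matrix is the negative of the first.
By Lemma~\ref{lem:slice}, it is therefore enough to solve $\SliceVal_k$ with three nonadaptive queries.

We extract the slice by a second difference.
Put $s_1:=1$, $s_2:=-1$, and $s_j:=0$ for $j\geq3$.
Given a density matrix $\sigma$ and a real function $\ell$ on its index set, write $\hat\ell:=\sigma^{1/2}\ell\,\sigma^{1/2}$.

\begin{claim}
\label{clm:kink}
Let $\sigma\succeq\gamma I$ be a real $N\times N$ density matrix, where $\gamma>0$.
Let $L$ be an integer-valued function with nonempty zero set $S$, and let $D_1,\dots,D_k$ be real functions with $|D_j|\leq\beta$ and $D_2=-D_1$.
Put $R:=(\sigma^{-1})_S$ and $\nu:=\val(R^{-1/2}D_jR^{-1/2})$.
If $\eps>0$ and $\Lambda\gamma\geq5N\beta+(5N\beta)^2/\eps$, then
\[
0\leq\val(s_j\Lambda\hat L+\hat D_j)+\val(-s_j\Lambda\hat L+\hat D_j)-2\val(s_j\Lambda\hat L)-2\nu\leq2N\eps.
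\]
\end{claim}

\begin{proof}
Let $\Pi_+,\Pi_-,\Pi_0$ project onto the positive, negative, and zero eigenspaces of $\hat L$.
The matrices $\hat L$ and $L$ have the same rank, and the $i$th singular value of $\hat L$ is at least $\gamma$ times that of $L$.
So every nonzero eigenvalue of $\hat L$ has absolute value at least $\gamma$.
If $J$ is the inclusion of $\mathbb R^S$, then $V:=\sigma^{-1/2}JR^{-1/2}$ is an isometry onto $\ker\hat L$, and $V^\top\hat D_jV=R^{-1/2}D_jR^{-1/2}$.
Hence $\nu$ is the value of the compressions of the $\hat D_j$ to $\ker\hat L$.
We show that
\begin{equation}
\label{eq:oneside}
0\leq\val(s_j\Lambda\hat L+\hat D_j)-\Big(\Lambda\|\hat L\|_1+\tr\big((\Pi_+-\Pi_-)\hat D_1\big)+\nu\Big)\leq N\eps.
\end{equation}

For the lower bound, take an optimal measurement on $\ker\hat L$, add $\Pi_+$ to its first operator, and add $\Pi_-$ to its second.

For the upper bound, let $Y_0$ be an optimal dual solution on $\ker\hat L$, extended by zero.
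Then $Y_0\succeq\Pi_0\hat D_j\Pi_0\succeq-\beta I$ and $\tr Y_0=\nu\leq N\beta$, so $\|Y_0\|\leq2N\beta$.
Put $Q_1:=\Pi_++\Pi_0$, $Q_2:=\Pi_-+\Pi_0$, $Q_j:=\Pi_0$ for $j\geq3$, and
\[
Y:=Y_0+Q_1\hat D_1Q_1+Q_2\hat D_2Q_2.
\]
Since $\hat D_2=-\hat D_1$, for every $j$ we have
\[
Q_j(Y-\hat D_j)Q_j=Y_0-\Pi_0\hat D_j\Pi_0\succeq0,\qquad\|Y-\hat D_j\|\leq5N\beta.
\]
The matrix $\Lambda(|\hat L|-s_j\hat L)$ is positive semidefinite, its kernel is the range of $Q_j$, and its nonzero eigenvalues are at least $\Lambda\gamma$.
By Lemma~\ref{lem:penalty},
\[
\Lambda|\hat L|+Y+\eps I\succeq s_j\Lambda\hat L+\hat D_j\qquad\text{for all }j.
\]
Taking the trace of the left side proves~\eqref{eq:oneside}.

Replacing $L$ by $-L$ exchanges $\Pi_+$ and $\Pi_-$.
Add the two versions of~\eqref{eq:oneside}, and use $\val(s_j\Lambda\hat L)=\Lambda\|\hat L\|_1$.
\end{proof}

Take an instance of $\SliceVal_k$, and denote its answer~\eqref{eq:slice} by $\nu_*$.
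Put
\[
\sigma_i:=\frac12\begin{pmatrix}1&-g_i\\-g_i&1\end{pmatrix},\qquad
\mathsf Z:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\kappa:=\prod_{i=1}^n\frac{h_i^2}2.
\]
Then $\bigotimes_i\sigma_i=\kappa G^{-1}$.
The symmetric matrix $\sigma_i^{1/2}$ has equal diagonal entries, so
\begin{equation}
\label{eq:Z}
\sigma_i^{1/2}\,\mathsf Z\,\sigma_i^{1/2}=\det(\sigma_i^{1/2})\,\mathsf Z=\tfrac12h_i\mathsf Z.
\end{equation}
We will also use the following estimate, obtained by expanding the product.
If the $\tau_i$ are density matrices and $\sum_i\|A_i\|_1\leq t\leq1$, then the terms of $\bigotimes_i(\tau_i+A_i)$ that contain at least two of the $A_i$ have total trace norm at most
\begin{equation}
\label{eq:second}
e^t-1-t\leq t^2.
\end{equation}

\subparagraph{Case A: products of qubits.}

Apply Claim~\ref{clm:kink} to $\sigma:=\bigotimes_i\sigma_i$, with $N=2^n$ and $\gamma=\prod_i\frac{1-g_i}2$.
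Here $R=G_S/\kappa$, so $\nu=\kappa\nu_*$.
The required $\eps$ and $\Lambda$ have polynomially many bits.
It remains to compute $\val(\hat\ell_j)$ with one query, for given rational affine functions $\ell_j$.

Write $\ell_j(x)=-c_j+\sum_ia_{ji}(-1)^{x_i}$.
Subtracting a common constant from all $\ell_j$ subtracts that constant from $\val(\hat\ell_j)$, so we may assume that all $c_j\geq0$.
Let $\alpha\geq1$ bound every $c_j+\sum_i|a_{ji}|$.
For a rational $0<\delta\leq1/(2\alpha)$, define
\[
\rho_j:=\begin{pmatrix}1-\delta c_j&0\\0&\delta c_j\end{pmatrix}\otimes
\bigotimes_{i=1}^n\frac12\begin{pmatrix}1+\delta a_{ji}h_i&-g_i\\-g_i&1-\delta a_{ji}h_i\end{pmatrix}.
\]
Every factor is a real rational density matrix, because $g_i^2+(\delta a_{ji}h_i)^2\leq1$.
By~\eqref{eq:Z}, the terms of $\rho_j$ of order at most one in $\delta$ add up to $(\sigma+\delta\hat\ell_j)\oplus\delta c_j\sigma$.
So (V1), (V2), and~\eqref{eq:second} give
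\[
\Big|\val(\rho_j)-1-\delta\val(\hat\ell_j)-\delta\max_jc_j\Big|\leq4k\alpha^2\delta^2.
\]
Thus knowing $\pg(\rho_1,\dots,\rho_k)$ to within $\delta^2$ determines $\val(\hat\ell_j)$ to within $5k\alpha^2\delta$, and a $\delta$ with polynomially many bits suffices.

\subparagraph{Case B: identical copies.}

Let $\tau:=\frac1n\bigoplus_i\sigma_i$, indexed by the letters $(i,x)\in[n]\times\bool$, and let $\sigma:=\tau^{\otimes n}$.
Call a function on strings of $n$ letters \emph{additive} if it has the form $y\mapsto\sum_{t=1}^n\lambda(y_t)$.
Call a string \emph{proper} if each index $i\in[n]$ occurs in it exactly once.
A proper string specifies a permutation of $[n]$ and a point of $\bool^n$.

To an affine function $a_0+\sum_ia_ix_i$ associate the additive function with $\lambda(1,x)=a_0+a_1x$ and $\lambda(i,x)=a_ix$ for $i>1$.
The two functions agree on proper strings.
Let $L^\circ$ and $D_j^\circ$ arise in this way from $L$ and $D_j$.
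Let $E$ be the additive function with
\[
\lambda(i,x)=n(n+1)^i-\sum_{i'=1}^n(n+1)^{i'}.
\]
By uniqueness of expansions in base $n+1$, the integer $E(y)$ is zero exactly when $y$ is proper.
For an integer $c'>\max|L^\circ|$, the additive function $L^\circ+c'E$ therefore vanishes exactly on the proper strings whose point lies in $S$.

Apply Claim~\ref{clm:kink} to $\sigma$, this function, and the $D_j^\circ$, with $N=(2n)^n$ and $\gamma=\big(\min_i\frac{1-g_i}{2n}\big)^n$.
Now $R$ is a direct sum of $n!$ copies of $n^nG_S/\kappa$, one for each permutation.
Hence $\nu=n!\,n^{-n}\kappa\nu_*$.
It remains to compute $\val(\hat\ell_j)$ with one query, for rational additive functions $\ell_j(y)=\sum_t\lambda_j(y_t)$.

After subtracting a common constant, we may assume that $-\alpha\leq\lambda_j\leq0$ for some $\alpha\geq1$.
The matrix $A_j:=\tau^{1/2}\lambda_j\tau^{1/2}$ is rational by~\eqref{eq:Z}, since each $2\times2$ block of $\lambda_j$ is a rational combination of $I$ and $\mathsf Z$.
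Let $c_j:=-\tr A_j=\|A_j\|_1\leq\alpha$.
For a rational $0<\delta\leq1/(2n\alpha)$, the matrix
\[
\rho_j:=(\tau+\delta A_j)\oplus(\delta c_j)
\]
is a real rational density matrix of dimension $2n+1$.
The terms of $\rho_j^{\otimes n}$ of order at most one in $\delta$ form the direct sum of $\sigma+\delta\hat\ell_j$, of $n$ copies of $\delta c_j\tau^{\otimes(n-1)}$, and of a zero block.
Therefore
\[
\Big|\val(\rho_j^{\otimes n})-1-\delta\val(\hat\ell_j)-n\delta\max_jc_j\Big|\leq4kn^2\alpha^2\delta^2,
\]
and we finish as in Case~A.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For both kinds of input, the full density matrices have at most exponential dimension, and each entry is computable in polynomial time.

\paragraph{Membership:}

The trace norm of an explicit matrix with rational real and imaginary parts can be computed to $b$ bits in $\mathsf{NC}$~\cite{Wat02}, and hence in polylogarithmic space.
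For $k=2$, we run this algorithm on $\rho_1-\rho_2$, or on the difference of the tensor powers, and recompute entries whenever they are read.
This takes polynomial space.

For general $k$, eliminate $E_k$ from the maximization in~\eqref{eq:val}.
The result is a semidefinite program of exponential size.
Its feasible region lies in a ball of exponential radius, and contains a ball of radius $1/k^2$ around $E_1=\dots=E_{k-1}=I/k$.
The ellipsoid method~\cite{GLS88} solves it to $b$ bits in time polynomial in its size and in $b$.

\paragraph{Hardness:}

Lemma~\ref{lem:succinct} and Theorem~\ref{thm:transfer} give both hardness statements.
For the final assertion, the time hierarchy theorem provides a language in $\EXP$ that cannot be decided in time $O(2^{|x|})$.
Our reduction from it makes queries of length $O(|x|^a)$ for some constant $a$, so any $0<c<1/a$ works.
\end{proof}

\section{Bibliographical Remarks}

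The $\SharpP$-completeness of TV distance between product distributions is due to~\cite{BGM24}, and Claim~\ref{clm:kink} is a noncommutative version of their way of detecting ties.
The classical problem has randomized~\cite{FGJW23,ABG26} and deterministic~\cite{FLL24} fully polynomial approximation schemes.

The closest work on product states is by He, Myrisiotis, Nie, and Wan~\cite{HMNW26}.
They approximate the trace distance within a constant factor in polynomial time, and they derive $\SharpP$-hardness from the diagonal case.
Their algorithm uses a first-order expansion of the tensor product, as our Cases~A and~B do.
They point out that hardness peculiar to noncommuting factors would set the quantum problem apart from the classical one.
Theorem~\ref{thm:main} supplies such hardness at exponential precision, unless $\mathsf P^{\SharpP}=\PSPACE$.
It does not address their question about $(1+\eps)$-approximation.
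Our hard instances also use factors with exponentially small eigenvalues, and we do not know whether this is necessary.

For identical copies of states of fixed dimension, permutation symmetry gives a polynomial-time algorithm for the optimal error probability~\cite{CDL24}.
So the dimension has to grow in part~(B) of Theorem~\ref{thm:main}.

For states prepared by circuits, Watrous~\cite{Wat02} proved that distinguishing small from large trace distance is complete for honest-verifier quantum statistical zero knowledge.
Our polynomial-space upper bound is his.
High precision is known to raise the complexity of other quantum problems.
For example, $\mathsf{QMA}$ with an exponentially small gap equals $\PSPACE$~\cite{FL16}, and quantum interactive proofs with a doubly exponentially small gap capture $\EXP$~\cite{IKW12}.

Several ingredients of Lemma~\ref{lem:succinct} are standard.
The hardness of succinct graph problems goes back to~\cite{PY86}.
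We do not regard Claim~\ref{clm:lp} as new: it is a linear-programming form of the refereed games for $\EXP$ in~\cite{FKS95,FK97}, and uses the degree reduction of~\cite{She92}.
We proved it in order to have the exact form that we need.
The program $\sdp(C)$ is a variant of the maximum cut relaxation of~\cite{GW95}.
The new steps are the three-outcome construction of Claim~\ref{clm:three} and the reduction to product states in Theorem~\ref{thm:transfer}.

\end{document}
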